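# Gradient Support Projection under $s$-Regularity Has Quasi-Polynomial Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $Ax=b$ in $N$ unknowns whose solution must be nonnegative and $s$-sparse. The gradient support projection algorithm (GSPA) of Pan, Xiu and Zhou is known to converge when $A$ is $s$-regular. We determine how long this can take for stepsizes in $[\theta/L,(1-\theta)/L]$, where $L=\|A\|^2$ and $\theta$ is fixed. Suppose that $N\le n$, that the Gram matrix of any $s$ columns has eigenvalues at least $L/n$, and that the relative stopping tolerance is at least $2^{-n}$. Then the worst-case number of iterations is $n^{\Theta(\log n)}$. The lower bound holds for a noiseless feasible system, from the origin, and for every choice of such stepsizes. If the eigenvalue bound holds for any $(1+\gamma)s$ columns, where $\gamma$ lies between $1/n$ and a small absolute constant, the worst case becomes $n^{\Theta(\log(1/\gamma))}$.

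## 1 Introduction

This paper concerns the cost of applying gradient projection to
$$\min\ r(x)=\tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad x\in S\cap\mathbb R^N_+,\tag{1}$$
where $A\in\mathbb R^{M\times N}$, $s<M<N$ and $S=\{x:\|x\|_0\le s\}$. Let $L=\|A\|^2$ and $0<\theta\le1/2$. A *$\theta$-run* is any sequence with
$$x^0=0,\qquad x^{k+1}\in P_{S\cap\mathbb R^N_+}\big(x^k-\alpha_k\nabla r(x^k)\big),\qquad \theta\le\alpha_kL\le1-\theta.\tag{2}$$
We call the entries of $x^k-\alpha_k\nabla r(x^k)$ *trial values*. The projection keeps the $s$ largest positive ones [17, Proposition 3.1].

GSPA [17] chooses $\alpha_k$ among $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ by an Armijo test with parameter $\sigma$, and stops when $\|x^{k+1}-x^k\|\le\epsilon$. By [17, Lemma 4.1], the test accepts any $\alpha$ with $\alpha(1-\alpha L)\ge\sigma$. We assume that some $\alpha_0\beta^m$ with $m\ge1$ has this property. Then GSPA generates a $\theta$-run, with $\theta$ depending only on $\alpha_0L$, $\beta$ and $\sigma L$.

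The convergence theorem of [17], like that of Beck and Eldar [5] for iterative hard thresholding (IHT) [6], assumes that $A$ is *$s$-regular*: any $s$ columns are independent. We measure this property by
$$\kappa_q=\frac{L}{\min\{\|Ad\|^2:\ \|d\|=1,\ \|d\|_0\le q\}},$$
so that $s$-regularity means $\kappa_s<\infty$. On a fixed support, (2) contracts by the factor $1-\theta/\kappa_s$. It is therefore natural to ask whether the theorem can be improved to an iteration bound that is polynomial in $N$, $\kappa_s$ and $\log(1/\epsilon)$.

The results known to us leave this open. Attouch et al. [2] proved convergence of bounded sequences. Pan et al. [18], Zhou et al. [20] and Alcantara and Lee [1] obtained linear or faster rates for IHT and its variants, but only from an unspecified iteration onwards. Global linear rates require a restricted isometry property [7], or compare the iterates with a much sparser vector [11, 15]. The lower bounds in [3, 14, 15] concern the quality or sparsity of the output, rather than the time needed to become stationary. Exponentially long paths are known for the simplex method [13], the lasso [16] and Wolfe's method (see [9]). Those results do not bound the conditioning of all sets of $s$ columns.

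We show that the answer is negative, and that the true complexity is quasi-polynomial. First, we prove an upper bound in which the exponent of $\kappa_s$ is $\log_2s+O(1)$. Second, we construct feasible instances with $N,\kappa_s\le n$ on which every $\theta$-run visits $n^{\Omega(\log n)}$ supports. Both arguments extend to regularity of order $(1+\gamma)s$ for small $\gamma$, and the bounds again agree up to a constant factor in the exponent.

Section 2 proves the upper bound. Section 3 constructs a long path of sparse vectors that is compatible with regularity. Section 4 forces the algorithm to follow this path. Section 5 concludes.

## 2 Upper Bound under $s$-Regularity

In this section we scale $A$ and $b$ so that $L=1$. Fix an integer $g\ge0$ with $\kappa:=\kappa_{s+g}<\infty$, and put
$$\ell=1+\Big\lfloor\log_2\Big(1+\frac{s}{g+1}\Big)\Big\rfloor,\qquad\Omega=2(8\sqrt\kappa)^{\ell}.$$
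Plain $s$-regularity is the case $g=0$.

### 2.1 Chains of Sparse Vectors

Two distant $s$-sparse vectors may have the same image under $A$. The next lemma limits their distance when they are joined by short steps along which the image hardly changes. Its doubling argument is similar in spirit to that of Kalai and Kleitman [12].

**Lemma 2.1.** *Let $x^0,\dots,x^T\in S$ and $\omega>0$ satisfy $\|x^{k+1}-x^k\|\le\omega$ and $\|A(x^k-x^l)\|\le\omega$ for all $k,l$. Then this chain has diameter at most $\Omega\omega$.*

**Proof.** Let $\mathcal P(m,D)$ be the statement that $m\le s$ and that each point of the chain has norm at most $D$ outside some set of $s-m$ coordinates. We claim that if $D\ge\omega$ and the diameter exceeds $10\sqrt\kappa D$, then
$$\mathcal P(m,D)\ \Longrightarrow\ \mathcal P(2m+g+1,\,8\sqrt\kappa D).$$
Take a point $x$ of the chain. Walking along the chain, we find $x'$ with
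$$5\sqrt\kappa D<\|x-x'\|\le5\sqrt\kappa D+D.$$
Let $I,I'$ be the sets of $s-m$ coordinates belonging to $x,x'$. Then
$$\|x_I-x'_{I'}\|>3\sqrt\kappa D,\qquad\|A(x_I-x'_{I'})\|\le3D.$$
Hence $|I\cup I'|\ge s+g+1$, that is, $|I\cap I'|\le s-(2m+g+1)$. Outside $I\cap I'$, the norm of $x$ is at most $2D+\|x-x'\|\le8\sqrt\kappa D$. This proves the claim.

Now $\mathcal P(0,\omega)$ holds. If the diameter exceeded $\Omega\omega$, we could apply the claim $\ell$ times and obtain $(2^\ell-1)(g+1)\le s$. This contradicts the choice of $\ell$. $\square$

### 2.2 Number of Iterations

Write $\Delta_k=\|x^{k+1}-x^k\|$. The descent inequality of [17, Lemma 4.1] gives
$$r(x^k)-r(x^{k+1})\ge\tfrac12(\alpha_k^{-1}-1)\Delta_k^2\ge\tfrac\theta2\Delta_k^2.\tag{3}$$
Call iteration $k$ an *insertion* if $\operatorname{supp}(x^{k+1})\not\subseteq\operatorname{supp}(x^k)$.

**Lemma 2.2.** *If iteration $k$ of a $\theta$-run is an insertion, then for every $l>k$,*
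$$r(x^{k+1})-r(x^l)\le64\,\theta^{-3}s\,\Omega^2\Delta_k^2.$$

**Proof.** Put $x=x^{k+1}$. For $i\in\operatorname{supp}(x)$ we have $|\nabla_ir(x^k)|\le\Delta_k/\theta$. For $i\notin\operatorname{supp}(x)$, the trial value is at most that of an inserted index, which is at most $\Delta_k$. Since $x_i^k\ge0$, this gives $\nabla_ir(x^k)\ge-\Delta_k/\theta$. Both bounds hold at $x$ with $2/\theta$ in place of $1/\theta$.

With $\chi=2\sqrt{2s}\,\Delta_k/\theta$, every $y\in S\cap\mathbb R^N_+$ therefore satisfies
$$r(x)-r(y)+\tfrac12\|A(y-x)\|^2=-\langle\nabla r(x),y-x\rangle\le\chi\|y-x\|.\tag{4}$$
Let $D$ be the largest distance from $x$ to one of $x^{k+1},\dots,x^l$. We may assume $D>0$. By (3) and (4), these points satisfy the hypotheses of Lemma 2.1 with $\omega=\sqrt{8\chi D/\theta}$. Hence $D\le8\Omega^2\chi/\theta$, and (4) gives $r(x)-r(x^l)\le\chi D\le8\Omega^2\chi^2/\theta$. $\square$

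**Theorem 2.1.** *Let $\kappa=\kappa_{s+g}<\infty$. In every $\theta$-run, the number of iterations with $\Delta_k>\epsilon$ is at most*
$$C_\theta\,s\kappa\,(64\kappa)^{\ell}\log^2\Big(2+\frac{\kappa\|b\|}{\sqrt L\,\epsilon}\Big),$$
*where $C_\theta$ depends only on $\theta$.*

**Proof.** Let $F_k=r(x^k)-\lim_lr(x^l)\le\|b\|^2/2$. By (3) and Lemma 2.2, each insertion divides $F_k$ by at least $1+\theta^4/(128s\Omega^2)$. Once $F_k\le\theta\epsilon^2/2$, no later step exceeds $\epsilon$. So only $O_\theta(s\Omega^2\log(2+\|b\|/\epsilon))$ insertions need to be counted.

Consider a stretch of iterations without insertions, starting with support $\Gamma$. Each projection lands in the convex set $\mathbb R^\Gamma_+\subseteq S\cap\mathbb R^N_+$, so it is also the projection onto that set. Thus the distance to the minimizer of $r$ on $\mathbb R^\Gamma_+$ contracts by $1-\theta/\kappa$ at each step. Every feasible point with $r(x)\le r(0)$ has norm at most $2\sqrt\kappa\|b\|$. The stretch therefore contains $O_\theta(\kappa\log(2+\kappa\|b\|/\epsilon))$ steps longer than $\epsilon$. Multiplying the two bounds proves the theorem. $\square$

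## 3 A Long Path of Sparse Vectors

The path has two parts. A *clock* of Klee–Minty type [13] counts through $K^J$ states, using $J$ levels. Large *blocks* of further variables record the state redundantly, which will give regularity.

Let $J$ exceed a large absolute constant, let $K\ge2^J$ be an integer, and put
$$\gamma=4^{-J-1},\qquad\pi_j=4^{-j}.$$
The letter $Q$ denotes a quantity $K^C$ with $C$ an absolute constant, and may change from line to line. We also use
$$\xi=K^{c_1},\qquad\eta=K^{-c_2},\qquad\delta=\eta^6,\qquad T_j=\eta^{-3}K^j.$$
No $Q$ depends on $c_1$ or $c_2$. We choose $c_1$ so that $\xi$ exceeds each of the finitely many $Q$ that occur, and then $c_2$ so that $\eta^{-1/2}$ exceeds each $Q\xi$. We assume $J\ge3c_2$. Terms with an index out of range are zero.

### 3.1 The Clock

For $t\in[0,T_J]$ define
$$a_J(t)=t,\qquad a_{j-1}(t)=\operatorname{dist}\big(a_j(t),2T_{j-1}\mathbb Z\big)\quad(1\le j\le J).$$
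While $a_j$ crosses $[0,T_j]$ once, $a_{j-1}$ crosses $[0,T_{j-1}]$ a total of $K$ times. We say that *level $j$ is on edge $m$*, where $0\le m<K$, if $mT_{j-1}\le a_j\le(m+1)T_{j-1}$.

The hat functions $h_{j,\nu}=(T_{j-1}-|a_j-\nu T_{j-1}|)_+$, $0\le\nu\le K$, have sum $T_{j-1}$ and satisfy
$$a_j=\sum_\nu\nu h_{j,\nu},\qquad a_{j-1}=\sum_{\nu\text{ odd}}h_{j,\nu}.\tag{5}$$
With $(\cdot)_\pm$ denoting positive and negative parts, define the *slacks*
$$q^\pm_{j,m}=\pi_j^{-1}\sum_\nu\big(2\lfloor(\nu-m)/2\rfloor\big)_\pm\,h_{j,\nu}\qquad(0\le m<K).\tag{6}$$
Then $q^+_{j,m}>0$ exactly when $a_j>(m+1)T_{j-1}$, and $q^-_{j,m}>0$ exactly when $a_j<mT_{j-1}$. We omit $q^-_{j,0}$ and $q^+_{j,K-1}$, which vanish identically.

The clock vector $w(t)$ consists of the slacks and the numbers $a_j(t)+T_0$, $0\le j\le J$. We call the latter the $a_j$-coordinates. From (5) and (6),
$$a_j-(-1)^ma_{j-1}-\pi_jq^+_{j,m}+\pi_jq^-_{j,m}=2\lceil m/2\rceil\sum_\nu h_{j,\nu}.\tag{7}$$
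Let $B$ be the matrix of the left-hand sides, with $JK$ rows indexed by $(j,m)$. Then $Bw(t)$ is constant.

Put $t_i=iT_0$ and call $[t_i,t_{i+1}]$ *segment $i$*. We record three properties.

**(C1)** On a segment, level $j$ stays on one edge $m_j$, and $a_j$ has slope $\sigma_j=\pm1$, where $\sigma_{j-1}=(-1)^{m_j}\sigma_j$. Different segments have different tuples $(m_1,\dots,m_J)$. Inside the segment, $JK+1$ clock variables are positive. The *pending slack* of level $j$ is $q^+_{j,m_j}$ if $\sigma_j=1$ and $q^-_{j,m_j}$ if $\sigma_j=-1$, provided that this variable exists.

**(C2)** At $t_{i+1}<T_J$, exactly one level *switches* its edge. It is the level $j$ for which $K^{j-1}$ divides $i+1$ and $K^j$ does not. One of its slacks leaves the support and its pending slack enters. These equal $2|t-t_{i+1}|/\pi_j$ on segments $i$ and $i+1$ respectively. All nonzero entries of $w(t_{i+1})$ are at least $T_0$. On segment $i$, each level below $j$ is arriving at an end of its range, so it has no pending slack.

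**(C3)** Let $B_i$ be the square submatrix of $B$ whose columns are the variables positive inside segment $i$, except the $a_0$-coordinate. Then $\|B_i\|,\|B_i^{-1}\|\le Q$. Indeed, the rows $(j,m_j)$ determine $a_1,\dots,a_J$ successively with coefficients $\pm1$, and each other row determines one slack.

Let $\bar y_i$ have entries $\sigma_j$ in the rows $(j,m_j)$ and zeros elsewhere. Let $e$ be the unit vector of the $a_J$-coordinate. By (C1),
$$B^T\bar y_i-e\quad\text{is}\quad\begin{cases}0&\text{on the columns of }B_i,\\-\sigma_0&\text{on the }a_0\text{-coordinate},\\-\pi_j&\text{on the pending slack of level }j,\\\ge0&\text{on the remaining slacks.}\end{cases}\tag{8}$$

### 3.2 The Blocks

Level $j$ receives blocks $(j,\nu)$, $0\le\nu\le K+1$. Each has *weight* $4^{j-1}$ and consists of $4^{j-1}p$ variables, with $p$ chosen below. It encodes a vector $X_{j,\nu}\in\mathbb R^{d_j}$, where $d_j=64^jJ(K+2)\le Q$. We write $X_j$ for the list of these vectors at level $j$, and $X_{<j}$ for the list over all lower levels.

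We need an erasure-robust frame in the sense of [10], and a linear sketch obtained by the usual union bound [4].

**Lemma 3.1.** *(i) There are $p$ with $4(JK+2)\le p\le Q$ and $E\in[-1,1]^{p\times d_J}$ with the following properties. The first column of $E$ consists of ones, and every other column has sum zero. For each $X\ne0$, fewer than $\gamma p$ entries of $EX$ have modulus at most $\|X\|/Q$.*

*(ii) For $2\le j\le J$ there is a matrix $G_j$ with $d_j-2$ rows and $\|G_j\|\le Q$ such that $\|G_jX_{<j}\|\ge\|X_{<j}\|$ whenever $X_{<j}$ is supported on blocks of total weight less than $4^j$.*

**Proof.** (i) Let $d=d_J$. Draw $p/2$ independent uniform vectors $g\in[-1,1]^{d-1}$, and use the rows $(1,g)$ and $(1,-g)$. For a unit vector $X=(X_0,X')$ and $u<1/2$,
$$\Pr\big(|X_0+\langle g,X'\rangle|\le u\big)\le4du.$$
Indeed, if $\|X'\|_\infty\ge1/(4d)$, the sum has density at most $2d$. Otherwise its modulus is at least $1/2$. Take $u=\gamma/(16d)$.

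For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities on $m$ samples is $O(\sqrt{v/m})$ [19, Theorem 8.3.23]. Slabs have VC dimension $O(d)$. So if $p$ is a sufficiently large even multiple of $d/\gamma^2$, some sample has this difference at most $\gamma/2$. The reflected rows are covered by replacing $X'$ with $-X'$.

(ii) Let $d=d_{j-1}$ and take $G_j$ standard Gaussian. It has at least $49d$ rows. Since $d_i/4^{i-1}$ increases with $i$, a set of blocks of weight less than $4^j$ involves at most $16d$ columns. There are at most $2^d$ such sets.

An $m\times m'$ Gaussian matrix has least singular value at least $\sqrt m-\sqrt{m'}-u$, except with probability $e^{-u^2/2}$ [8, Theorem II.13]. With $u=2\sqrt d$, the required inequality fails with probability at most $2^de^{-2d}<1/2$. Markov's inequality bounds the Frobenius norm by $Q$ with probability at least $3/4$. $\square$

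Put $G_1=0$. Let $E_j$ consist of $4^{j-1}$ stacked copies of the first $d_j$ columns of $E$.

Let $u(\tau)\in\mathbb R^3$ list the values at $\tau$ of the Lagrange polynomials for the nodes $0,1,2$. Set
$$u_\nu=u\big((\nu\bmod3)+\delta\nu\big),\qquad u_*=u(3).$$
The vector $u_\nu$ is within $Q\delta$ of the unit vector indexed by $\nu\bmod3$. By Vandermonde's formula, any three of the vectors $u_0,\dots,u_{K+1},u_*$ form a matrix whose inverse has norm $O(\delta^{-3})$.

By induction on $j$, define
$$X_{j,\nu}=\big(\delta(h_{j,\nu-1}+h_{j,\nu}),\ \delta^2h_{j,\nu},\ Y_{j,\nu}\big).\tag{9}$$
On edge $m$, we set $Y_{j,\nu}(t)=0$ unless $\nu\in\{m,m+1,m+2\}$. The three remaining vectors are determined by
$$\sum_\nu u_\nu\otimes Y_{j,\nu}(t)=\delta^4u_*\otimes G_j\big(X_{<j}(t)-X_{<j}(0)-a_{j-1}(t)D_j\big),$$
where $D_j=(X_{<j}(T_{j-1})-X_{<j}(0))/T_{j-1}$.

The vector $X_{<j}(t)$ depends only on $a_{j-1}(t)$. Hence the right-hand side vanishes at both ends of every edge, and $Y_j$ is continuous. The matrix $[u_m,u_{m+1},u_{m+2}]$ is close to a permutation matrix. Induction therefore shows that $\|D_j\|\le1$, that $Y_j$ is $\delta^4$-Lipschitz, and that $X_j$ is $3\delta$-Lipschitz. In particular, for the three blocks in use on edge $m$,
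$$\|Y_{j,\nu}\|\le\delta^4\min\{h_{j,m},h_{j,m+1}\}\le\delta^4(h_{j,\nu-1}+h_{j,\nu}).$$
The first entry of (9) thus dominates the others, and $E_jX_{j,\nu}(t)\ge0$.

Our path is
$$z(t)=\big(w(t),\ (E_jX_{j,\nu}(t))_{j,\nu}\big)\ge0.$$
It has at most $Q$ coordinates. On segment $i$ it is supported in the set $\Gamma_i$ formed by the positive clock variables and the blocks $m_j,m_j+1,m_j+2$ of each level. The sets $\Gamma_i$ are distinct and have size
$$s_0=JK+1+(4^J-1)p.$$

Fix a level, a residue modulo $3$ and a position within a block. The variables in that position, over all blocks with that residue, form a *slot*. Each $\Gamma_i$ contains exactly one variable of each slot.

The *pending block* of level $j$ is $m_j+3$ if $\sigma_j=1$ and $m_j-1$ if $\sigma_j=-1$. It exists exactly when the pending slack does. When the level switches, this block replaces the block that occupies the same slots.

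### 3.3 Regularity

Let $V$ be the subspace of vectors $v=((a_j),(q^\pm_{j,m}),(E_jX_{j,\nu}))$ given by (5), (6) and (9), where the real parameters $h_{j,\nu}$ and the vectors $Y_{j,\nu}$ now satisfy
$$\sum_\nu h_{j,\nu}=0,\qquad\sum_\nu u_\nu\otimes Y_{j,\nu}=\delta^4u_*\otimes G_j(X_{<j}-a_{j-1}D_j).\tag{10}$$
All differences $z(t)-z(t')$ belong to $V$.

**Lemma 3.2.** *Let $v\in V$.*

*(i) The clock part of $v$ lies in $\ker B$. The sum of $v$ over any block or any slot has modulus at most $Q\delta\|v\|$.*

*(ii) If $|\Gamma|\le(4^J-\frac12)p$, then $\|v\|\le Q\delta^{-C}(\|v_{\Gamma^c}\|+|a_0|)$ for an absolute constant $C$.*

**Proof.** (i) The first statement follows from (7). By (6),
$$2h_{j,m+2}=\pi_j(q^+_{j,m}-q^+_{j,m+1}-q^+_{j,m+2}+q^+_{j,m+3}).$$
Together with (5) and (10), this gives $\|h\|\le Q\|v\|$. Lemma 3.1(i) gives $\|X\|\le Q\|v\|$. A block sum equals $4^{j-1}p\,\delta(h_{j,\nu-1}+h_{j,\nu})$, so it obeys the bound.

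A slot sum is an entry of $E_j\sum_\nu X_{j,\nu}$, where $\nu$ runs through one residue class. The first two components of $\sum_\nu X_{j,\nu}$ obey the bound by (9). The others do so by (10), because each $u_\nu$ is within $Q\delta$ of the unit vector of its residue.

(ii) Call a quantity *small* if it obeys a bound of the asserted form. Call a block *full* if $\Gamma$ misses less than a fraction $\gamma$ of it. The full blocks have total weight at most $(4^J-\frac12)/(1-\gamma)<4^J$. For every other block, $X_{j,\nu}$ is small by Lemma 3.1(i). Hence, by (9),
$$h_{j,\nu}\text{ is small unless both }(j,\nu)\text{ and }(j,\nu+1)\text{ are full.}\tag{11}$$
Let $j_0$ be the highest level that does not have exactly three full blocks, and let $j_0=0$ if there is none.

*Levels up to $j_0$.* Suppose $j_0\ge1$. The higher levels use weight $4^J-4^{j_0}$, so the remaining full blocks have weight less than $4^{j_0}$. In particular, level $j_0$ has at most two full blocks. By (11), all but at most one of the $h_{j_0,\nu}$ are small. Their sum is zero, so all are small, and so are $a_{j_0}$ and $a_{j_0-1}$.

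In the second equation of (10), only three terms remain to be bounded: those of the full blocks and the one containing $u_*$. The Vandermonde bound makes $Y_{j_0}$ and $G_{j_0}X_{<j_0}$ small. Applying Lemma 3.1(ii) to the part of $X_{<j_0}$ on full blocks shows that $X_{<j_0}$ is small.

*Levels $j>j_0$.* There are three full blocks. By (11), all $h_{j,\nu}$ except two consecutive ones, $h_{j,m}$ and $h_{j,m+1}$, are small. Up to small errors, (5) and (10) give
$$h_{j,m}=-h_{j,m+1},\qquad a_j=h_{j,m+1},\qquad a_{j-1}=\pm h_{j,m+1}.$$
These errors add over the levels and do not multiply. Since $a_{j_0}$ is small, also when $j_0=0$, all $a_j$ and $h_{j,\nu}$ are small.

Finally, (10) and the Vandermonde bound give $\|Y_j\|\le Q\delta\|X_{<j}\|+\text{small}$. Thus $\|X_{<j+1}\|\le2\|X_{<j}\|+\text{small}$, with the same small bound for every $j$. As $2^J\le K$, the vector $X$ is small, and hence so is $v$. $\square$

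## 4 Lower Bound for the Gradient Support Projection Algorithm

### 4.1 The Objective Function

Let $\Sigma_{j,\nu}(x)$ be the sum of $x$ over block $(j,\nu)$, and let $w$ denote the clock part of $x$. Define $A_0x$ to consist of all slot sums of $x$ and the numbers
$$\eta\big[(Bw)_{j,m}-2\pi_j\big(\Sigma_{j,m+3}(x)-\Sigma_{j,m-1}(x)\big)\big].$$
Let $\Pi$ be the orthogonal projector onto $V^\perp$. By Lemma 3.2(i), $\|A_0-A_0\Pi\|\le Q\delta$.

Let $\mathbf 1_i$ be the indicator vector of the block variables in $\Gamma_i$, and put
$$x^\circ=z(T_0/2)+\xi\mathbf 1_0,\qquad\bar x=z(T_J)+\xi\mathbf 1_{K^J-1}.$$
With $d=x-\bar x$, define
$$f(x)=\tfrac12\|A_0\Pi d\|^2+\tfrac{\delta^2}2\big(\|\Pi d\|^2+d_{a_0}^2\big)+\tfrac1{2T_J}d_{a_J}^2.\tag{12}$$

From now on we use only times $t_i$ with $i\le i_{\max}:=\lfloor\eta^2K^J\rfloor$. A point $x$ is *near $t_i$* if $\|w-w(t_i)\|\le\eta^{-4}$ and each block variable is within $2\xi$ of its value in $z(t_i)$. For such a point put
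$$y=\eta^2B(w-w(0)),\qquad\varphi_{j,\nu}(y)=2\pi_j(y_{j,\nu-3}-y_{j,\nu+1}).$$
For each slot, let $\rho$ be the slot sum of $x-z(t_i)$ minus $\xi$. Replacing $t_i$ by $t_{i+1}$ changes $\rho$ by at most $Q\delta T_0\le\eta^2$.

**Lemma 4.1.** *Near $t_i$, up to an error of norm at most $\eta$, the gradient of $f$ equals $B^Ty-e$ on the clock and $\rho-\varphi_{j,\nu}(y)$ on each variable of block $(j,\nu)$.*

**Proof.** We have $\Pi d=\Pi d'$, where $d'=x-z(t_i)-\xi\mathbf 1_{K^J-1}$ and $\|d'\|\le2\eta^{-4}$. The first term of (12) therefore has gradient $A_0^TA_0d'+O(Q\eta^2)$. The slot rows of $A_0d'$ equal $\rho$, and its other rows equal $y/\eta+O(Q\xi\eta)$. This gives the stated expressions, apart from $-e$, with error $O(Q\xi\eta^2)$.

The second term contributes $O(\eta^2)$. The third contributes $-e+O(\eta^2)$, since $t_i+\eta^{-4}\le2\eta^2T_J$. $\square$

Observe that
$$\varphi_{j,\nu}(\bar y_i)\quad\text{is}\quad\begin{cases}2\pi_j&\text{on the pending block of level }j,\\0&\text{on the blocks of }\Gamma_i,\\\le0&\text{on all other blocks.}\end{cases}\tag{13}$$
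By (8) and (13), a free place in the support goes first to the lowest pending block and then to the pending slack of the same level. We now make this precise.

### 4.2 Following the Path

We study an iteration that makes gradient steps for $f$ and keeps the $s_0$ largest positive trial values. Its stepsizes satisfy $K^{-2}\le\alpha_k\le K^{-1}$. The step of the $a_0$-coordinate is multiplied by $\eta^2$, and the gradient may contain an arbitrary error of norm at most $\eta$. Section 4.3 reduces (2) to this form. *Time* means the sum of the stepsizes.

A variable is *active* if it is in the current support. An active variable is *safe* if its trial value is positive and exceeds that of every inactive variable. If $s_0-1$ of the $s_0$ active variables are safe, they all stay, and only the last place is contested.

For $i\ge1$, let $q_{\rm in}$ be the slack that enters the path at $t_i$. We call $x$ an *initial point for segment $i$* if
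$$\operatorname{supp}(x)=\Gamma_i,\quad q_{\rm in}\le1,\quad\|y-\bar y_{i-1}\|\le\eta^{1/2},\quad-\eta^{1/2}\le\rho\le1\ \text{ in every slot}.\tag{14}$$
For $i=0$ we require instead that $\operatorname{supp}(x)=\Gamma_0$ and $\|x-x^\circ\|\le4$. Let $q_{\rm out}$ be the slack that leaves the path at $t_{i+1}$, and let $U$ be the block that enters there.

**Lemma 4.2.** *Start at an initial point for segment $i<i_{\max}$. The support remains $\Gamma_i$ until, after finitely many steps, a variable of $U$ replaces $q_{\rm out}$. Just before that step, $\|w-w(t_{i+1})\|\le Q\eta^{-2}$, $\|y-\bar y_i\|\le Q\eta$, and $|\rho|\le Q\eta$ in every slot.*

**Proof.** Count iterations from the initial point. Let $\tau_k$ be the elapsed time and $\mu_k=\min\{\tau_k,\eta^{-2}\}$. The estimates below hold by induction while the support is $\Gamma_i$. They keep the iterate near $t_i$, so Lemma 4.1 applies throughout.

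*Step 1: the clock.* Let $w_i(t)$ be the affine extension of $w(t)$ from segment $i$. Choose $t^k$ so that $w_i(t^k)$ has the same $a_0$-coordinate as the iterate. On the columns of $B_i$,
$$w^k=w_i(t^k)+\eta^{-2}B_i^{-1}y^k.\tag{15}$$
For $i\ge1$, (14) and (15) give $|t^0-t_i|\le Q\eta^{-2}$.

Put $\psi^k=B_i^T(y^k-\bar y_i)$ and $H=B_i^TB_i$. The eigenvalues of $H$ lie in $[1/Q,Q]$. By (8), the variables of $B_i$ move by $-\alpha_k(\psi^k+O(\eta))$, while the $a_0$-coordinate moves by $O(Q\eta^2\alpha_k)$. Therefore
$$\psi^{k+1}=(I-\alpha_k\eta^2H)\psi^k+O(Q\eta^3\alpha_k).$$
With $\Phi_k=\prod_{l<k}(I-\alpha_l\eta^2H)$, summation gives
$$\psi^k=\Phi_k\psi^0+O(Q\eta^3\mu_k),\qquad\|\Phi_k\|\le e^{-\eta^2\tau_k/Q}.\tag{16}$$
In particular $\|y^k\|\le Q$, so $t^k$ moves at speed at most $Q\eta^2$. Once $\tau_k\ge Q\eta^{-2}$, the derivative in the $a_0$-coordinate is within $1/2$ of $-\sigma_0$. From then on, $t^k$ increases at speed at least $\eta^2/2$. Consequently
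$$t^k-t^0\ge-Q\eta^2\mu_k.\tag{17}$$
Also $t^k\le t_{i+1}+Q\eta^{-2}$, by (15) and $q_{\rm out}>0$.

*Step 2: all active variables other than $q_{\rm in}$ and $q_{\rm out}$ are safe.* Each slot has one active variable, so
$$\rho^{k+1}=(1-\alpha_k)\rho^k+\alpha_k\big(\varphi(y^k)+O(\eta)\big),\tag{18}$$
where $\varphi$ refers to the block of that variable. Hence $|\rho^k|\le Q$, and active block variables are at least $\xi/2$. By (15) and (C2), the clock variables in question are at least $T_0/2$. All derivatives, and thus all inactive trial values, have modulus at most $Q$. This proves safety.

*Step 3: $q_{\rm in}$ is safe.* Let $i\ge1$, and let $j$ be the level that switches at $t_i$.

First suppose $\tau_k\le\xi$. Then $y^k=\bar y_{i-1}+O(\eta^{1/2})$. Since $\varphi(\bar y_{i-1})\ge0$ on the blocks of $\Gamma_i$, (18) gives $\rho^k\ge-Q\eta^{1/2}$. By (C2), the only variables pending on segment $i-1$ that are still inactive belong to levels above $j$. So (8) and (13) show that every inactive derivative is at least $-\pi_j/2-Q\eta^{1/2}$. The derivative in $q_{\rm in}$ is at most $-\pi_j+Q\eta^{1/2}$. Thus $q_{\rm in}$ is safe.

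For later times, let $e_{\rm in}$ be the unit vector of $q_{\rm in}$. By (15),
$$q^k_{\rm in}-q^0_{\rm in}=\frac2{\pi_j}(t^k-t^0)+\eta^{-2}\big\langle e_{\rm in},H^{-1}(\psi^k-\psi^0)\big\rangle.$$
By (8) and (14), $\psi^0=-\pi_je_{\rm in}+O(Q\eta^{1/2})$. The matrix $\eta^{-2}H^{-1}(I-\Phi_k)$ is symmetric, with eigenvalues in $[\mu_k/Q,Q\mu_k]$. Together with (16) and (17), this yields
$$q^k_{\rm in}\ge\mu_k\big(1/Q-Q\eta^{1/2}\big)\ge\mu_k/(2Q).$$
For $\tau_k\ge\xi$ this is at least $\xi/Q$, and $q_{\rm in}$ is again safe.

*Step 4: the first change.* The number $t^k$ cannot increase forever, so the support changes. Only $q_{\rm out}$ can leave, and at that moment it is at most $Q$. By (15), $|t^k-t_{i+1}|\le Q\eta^{-2}$, which gives the bound on $w$.

Since $t^k$ has travelled at least $T_0/3$, we have $\tau_k\ge\eta^{-4}$. By (16), $y=\bar y_i+O(Q\eta)$ from time $\eta^{-3}$ onwards. Then (13) and (18) give $|\rho^k|\le Q\eta$. By (C2), (8) and (13), the largest inactive trial value is positive and belongs to $U$. $\square$

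**Lemma 4.3.** *After the change in Lemma 4.2, the iteration reaches an initial point for segment $i+1$. Every step between the two initial points has length at least $\eta^2/Q$.*

**Proof.** Let $j$ be the level that switches at $t_{i+1}$, and put $\pi=\pi_j$. We now measure $\rho$ from $z(t_{i+1})$, which vanishes on the slots of $U$. Call such a slot *waiting* if only its old variable is active, *open* if its $U$-variable is active as well, and *finished* if only its $U$-variable is active. Initially one slot is open and the others are waiting.

We show that the slots are finished one at a time, each within time $Q\xi$. The total time is then also at most $Q\xi$. During this time the clock variables move by at most $Q\xi$. So the active ones remain safe, and $y=\bar y_i+O(Q\eta)$. By (18), $|\rho|\le Q\eta$ in waiting slots and in slots that do not meet $U$.

We also maintain $-Q\eta\le\rho\le3\pi$ in open and finished slots. The active variable of every non-open slot is then at least $\xi/2$ and is safe. The inactive derivatives are
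$$\begin{cases}-2\pi+O(Q\eta)&\text{for }U\text{-variables of waiting slots},\\-\pi+O(Q\eta)&\text{for the pending slack of level }j,\\\ge-\pi/2-Q\eta&\text{otherwise.}\end{cases}\tag{19}$$

In the open slot, let $x_+$ be the $U$-variable and $x_-$ the old variable, so that $\rho=x_++x_--\xi$. At the opening, $\pi/K^2\le x_+\le\pi/4$ and $x_-=\xi+O(Q\eta)$. Their derivatives are $\rho-2\pi+O(Q\eta)$ and $\rho+O(Q\eta)$ respectively. Hence
$$\rho^{k+1}=(1-2\alpha_k)\rho^k+2\alpha_k(\pi+O(Q\eta)).$$
It follows that $-Q\eta\le\rho\le\pi+Q\eta$, and that $\rho\ge\pi/2$ after one unit of time. Thus $x_+$ increases at speed at least $\pi/2$. Also $x_-\le\xi+Q\eta$, and after one unit of time $x_-$ decreases at speed at least $\pi/3$.

In particular $\rho\le x_++Q\eta$. The trial value of $x_+$ is therefore at least
$$(1-\alpha_k)x_++\alpha_k(2\pi-Q\eta)>\alpha_k(2\pi+Q\eta),$$
so $x_+$ is safe. The next variable to leave is $x_-$, after a time between $1$ and $Q\xi$. Its last trial value has modulus at most $3\alpha_k\pi\le\pi/4$. The finished slot thus has $0\le\rho\le3\pi$, and (18) preserves this.

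By (19), the free place opens another waiting slot if one remains. Otherwise it goes to the pending slack of level $j$, and then (14) holds for $i+1$.

In each of these steps, and in the step that removes $q_{\rm out}$, a variable of $U$ grows by at least $\alpha_k\pi/2$. For the earlier steps use the tangent $w_i'$. It is supported in $\Gamma_i$, has norm at most $Q$, and satisfies $\langle B^Ty-e,w_i'\rangle=-1$. Hence some active clock variable has a derivative of modulus at least $1/Q$, and it moves by at least $\eta^2/Q$. $\square$

### 4.3 The Main Theorems

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. For all integers $J\ge c$ and $K\ge2^J$, there are $s<M<N\le K^c$, $A\in\mathbb R^{M\times N}$ and $x^*\in S\cap\mathbb R^N_+$ such that, with $b=Ax^*$ and $\gamma=4^{-J-1}$:*

*(i) $L=K$, $\|b\|\le K^{cJ}$ and $\kappa_s\le\kappa_{(1+\gamma)s}\le K^c$;*

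*(ii) every $\theta$-run with $\theta\ge1/K$ visits at least $K^{J-c}$ different supports before it makes a step of length at most $K^{-c}$.*

**Proof.** *The instance.* Store the $a_0$-coordinate multiplied by $1/\eta$. In this proof $f$, $x^\circ$ and $\bar x$ are expressed in these coordinates. An ordinary gradient step now produces the factor $\eta^2$ of Section 4.2. The rescaling preserves the safety of this coordinate and can only lengthen steps. The slots are disjoint and have at most $(K+4)/3$ elements, so $\|\nabla^2f\|\le K/2$.

To start from the origin, add one variable $x_e$ and let $s=s_0+1$. For $R=K^{c_3J}$, with $c_3$ a large constant, put $\lambda=1-x_e/R$ and
$$r(x,x_e)=f(x+\lambda x^\circ)+\frac K2\,\frac{\big(\langle x^\circ,x-\bar x\rangle+R(x_e-R)\big)^2}{R^2+\|x^\circ\|^2}.$$
This is a positive semidefinite quadratic form in $(x,x_e)-x^*$, where $x^*=(\bar x,R)\in S\cap\mathbb R^N_+$. Factor its Hessian as $A^TA$ with $A$ of full row rank, and let $b=Ax^*$.

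*Proof of (i).* The first term of $r$ is constant along $(x^\circ,R)$, and its Hessian has norm at most $K$. The Hessian of the second term is $K$ times the projector onto that direction. Hence $L=K$ and $\|b\|\le K^{O(J)}$.

We have $s\le(4^J-\frac34)p$ and $1\le\gamma s\le p/4$. So Lemma 3.2(ii) applies to the support of any $(1+\gamma)s$-sparse vector $d$. Taking $v=d-\Pi d$ gives, before the rescaling,
$$\|d\|\le Q\delta^{-C}(\|\Pi d\|+|d_{a_0}|).$$
By (12), $d^T\nabla^2f\,d\ge K^{-O(1)}\|d\|^2$, and the rescaling costs at most a factor $\eta^2$. The matrix $A^TA$ differs from $\operatorname{diag}(\nabla^2f,K)$ by at most $K^{O(J)}/R$, where the implied constant does not depend on $c_3$. For large $c_3$ we obtain $\kappa_{(1+\gamma)s}\le K^{O(1)}$, and in particular $M>s$.

The nonzero vector $z(0)-2z(2T_0)+z(4T_0)$ lies in $V$, and its $a_0$- and $a_J$-coordinates vanish. So $\nabla^2f$ is singular, which gives $M<N$.

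*Proof of (ii).* Here $K^{-2}\le\alpha_k\le K^{-1}$. At all points considered, $\|x\|\le K^{O(J)}$ and $|\lambda|\le1$. Let $o$ denote errors of size $K^{O(J)}/R^2$, again with constants independent of $c_3$. Differentiation gives
$$\nabla_xr=\nabla f(x+\lambda x^\circ)-K\lambda x^\circ+o,\qquad R^{-1}\partial_{x_e}r=-K\lambda+o.$$
Thus $\lambda^{k+1}=(1-\alpha_kK)\lambda^k+\alpha_ko$, with $\lambda^0=1$. After time $\tau$ we have $-|o|\le\lambda\le e^{-K\tau}+|o|$. From the first step onwards, $1-\lambda\ge1/(2K)$, so $x_e$ is always kept.

As long as the kept set is $\Gamma_0\cup\{x_e\}$, the vector $\hat x=x+\lambda x^\circ$ makes gradient steps for $f$ on $\Gamma_0$, with error $o$, starting from $x^\circ$. Up to time $2$, Lemma 4.1 and (18) give $\nabla f(\hat x)=-e+O(Q\eta)$ and $\|\hat x-x^\circ\|\le3$. The trial values of $x$ are therefore at least $\xi/(2K)-4$ on $\Gamma_0$ and at most $1$ elsewhere. So this set is indeed kept. In each of these steps, the $a_J$-coordinate grows by at least $\alpha_k/2$.

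After time $1$, we have $K|\lambda|\,\|x^\circ\|\le K^{O(J)}(e^{-K}+|o|)\le\eta^3$, because $J\le\log_2K$ and $K$ is large. The first iterate after this time is an initial point for segment $0$. From then on $\nabla_xr=\nabla f(x)+O(\eta^3)$, so the run has the form studied in Section 4.2.

By Lemmas 4.2 and 4.3, the run visits $\Gamma_i\cup\{x_e\}$ for $0\le i\le i_{\max}$, and every step until then has length at least $\eta^2/Q$. Since $i_{\max}+1\ge K^{J-2c_2}$, a sufficiently large $c$ completes the proof. $\square$

To compare the two bounds, fix $\theta$ and let $\gamma\ge0$ now be arbitrary. Consider all instances of (1) and all tolerances $\epsilon>0$ with
$$N\le n,\qquad\kappa_{(1+\gamma)s}\le n,\qquad\epsilon\ge2^{-n}\|b\|/\sqrt L.$$
Let $\mathcal T(n,\gamma)$ be the largest number of iterations that a $\theta$-run on such an instance makes before $\|x^{k+1}-x^k\|\le\epsilon$.

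**Theorem 4.2.** *There is an absolute constant $\gamma_0>0$ such that, for $0\le\gamma\le\gamma_0$ and $n\ge n_0(\theta)$,*
$$\mathcal T(n,\gamma)=n^{\Theta(\log\min\{n,1/\gamma\})},$$
*with absolute implied constants. In particular, $\mathcal T(n,0)=n^{\Theta(\log n)}$. The lower bound holds for every $\theta$-run on a single instance with $b\in A(S\cap\mathbb R^N_+)$.*

**Proof.** For the upper bound, apply Theorem 2.1 with $g=\lfloor\gamma s\rfloor$, so that $s/(g+1)\le\min\{n,1/\gamma\}$. For the lower bound, apply Theorem 4.1 with
$$K=\lfloor n^{1/c}\rfloor,\qquad J=\min\big\{\lfloor\log_2K\rfloor,\ \lfloor\log_4(1/\gamma)\rfloor-1\big\},\qquad\epsilon=K^{-c}.$$
Then $\gamma\le4^{-J-1}$. If $\gamma_0$ is small and $n$ is large, we have $J\ge2c$, $K\ge1/\theta$ and $K^{c(J+1)}\le2^n$. The instance is therefore admissible, and $K^{J-c}\ge K^{J/2}$ has the stated size. $\square$

**Remark.** The slow instances need only $O(\log^2n)$ digits of relative accuracy. Hence no bound polynomial in $N$, $\kappa_s$ and the number of digits can be added to the convergence theorem of [17]. An eventual linear rate, of the kind proved in [1, 18], does not reveal this. On every fixed support our instances contract by $1-\theta/n$, and the delay comes from the number of supports visited.

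## 5 Conclusion

For stepsizes in $[\theta/L,(1-\theta)/L]$ with $\theta$ fixed, we have shown that polynomially conditioned $s$-regularity makes gradient support projection stop in quasi-polynomially many iterations, and that this bound is attained up to a constant factor in the exponent. Under regularity of order $(1+\gamma)s$ with $1/n\le\gamma\le\gamma_0$, the exponent has order $\log(1/\gamma)$.

The lower bound uses nonnegativity to exclude variables with positive derivatives, so it does not cover signed IHT. Neither bound is claimed for the normalized stepsizes used in the experiments of [17]. We leave these cases, and the best constant in the exponent, open.
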